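\documentclass[a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{Uniprior Index Coding on Generalized Cycles: Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In uniprior index coding, a source broadcasts to receivers whose side-information sets are disjoint. Mareedu and Krishnan showed that a problem with $n$ messages on a \textit{generalized cycle} has broadcast rate between $n-\tau_e$ and $n-\nu_e$, where $\tau_e$ is the feedback edge number and $\nu_e$ is the cycle packing number. We derive both bounds in a few lines from one decodability criterion, using no outside result. They also showed that the bounds agree when the associated Eulerian graph has no minor in the Petersen family, by quoting a min-max theorem of Seymour. We give a short proof of that theorem, by uncrossing and colouring closed curves on a surface. Apart from linear programming duality and basic topology, it uses only the Robertson--Seymour--Thomas theorem that such graphs have flat embeddings in $3$-space.
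\end{abstract}

\section{Introduction}
In index coding (IC) \cite{BiK}, one source serves several receivers over a broadcast channel. Each receiver knows some messages and wants others, and the aim is to transmit as little as possible. A problem is \textit{unicast} if the demand sets are disjoint \cite{BBJK}, and \textit{uniprior} if the side-information sets are disjoint. The uniprior problem with one known message per receiver was solved in \cite{OnH}. For unicast problems, acyclic subgraphs give a lower bound on the rate \cite{BBJK,BKL}, and disjoint cycles give an upper bound \cite{DSC}. Yu and Neely \cite{YuN} related these bounds by linear programming duality and showed that they agree for planar problems.

Mareedu and Krishnan \cite{MaK} studied uniprior problems on generalized cycles. Their main theorem \cite[Thm.~1]{MaK} places the rate between $n-\tau_e$ and $n-\nu_e$. Its proof passes to a single unicast problem, transfers cycles and feedback sets to the side-information graph, and quotes the minrank theorem and the unicast bounds. Their tightness theorem \cite[Thm.~3]{MaK} makes a second transfer, to an Eulerian graph, and quotes Seymour's theorem \cite{Sey}. This paper proves both theorems in full without using any of those results. The contributions are the following.
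\begin{itemize}
\item \textit{Bounds from one criterion:} We regard messages as edges of a single directed graph. Decodability then says that two message vectors with the same codeword differ on an edge set with no sink. Both bounds follow at once (Theorem~\ref{bounds}).
\item \textit{Tightness by uncrossing curves:} We prove that $\nu_e=\tau_e$ for Eulerian directed graphs with a flat embedding (Theorem~\ref{minmax}). The discs of the embedding serve only as null-homotopies, so they never have to be made disjoint or kept embedded. We do not use the Lucchesi--Younger theorem \cite{LuY} or any induction on the graph.
\item \textit{Consequences for index coding:} The bounds agree for generalized cycles with no Petersen family minor, and differ for an explicit one with seven receivers (Theorem~\ref{tight}). The extension to demand-decomposable problems \cite[Thm.~5]{MaK} also follows (Theorem~\ref{extension}).
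\end{itemize}
One deep result is quoted, namely the embedding theorem of Robertson, Seymour and Thomas \cite{RST}, which \cite{Sey} also cites. It says nothing about directions or packings. We use it only to turn the excluded-minor hypothesis into a flat embedding, and Theorems~\ref{bounds} and~\ref{minmax} do not depend on it.

\textit{Origin of the ideas:} The theorems proved here are known. The decodability criterion is the usual confusability test \cite{BBJK,AHLSW}, and the proof of Theorem~\ref{bounds} condenses the acyclic bound and the cyclic code mentioned above. The closest earlier work to Section~\ref{sectight} is \cite{Sey}, and the use of spatial embeddings for this packing problem is due to Seymour. We could consult only the abstract and references of that nine-page paper. We therefore make no step-by-step comparison with it, and some of our steps may have counterparts there. The plan of uncrossing a multiple packing and then colouring it comes from Lov\'asz \cite{Lov}. Dividing a homology class by $r$ through labels modulo $r$ is a device of Thurston \cite{Thu}. The integrality step follows Edmonds and Giles \cite{EdG}.

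\textit{Notation and conventions:} Directed graphs $\G(\mathcal V,\E)$ are finite and loopless, and may have parallel edges. Walks and cycles are directed unless we say otherwise, and a cycle repeats no vertex. A cycle is identified with its incidence vector, and a closed walk with the vector counting its uses of each edge. Thus every closed walk is a sum of cycles. Sums of cycles may have repeated terms. The all-ones vector is $\one$. A \textit{feedback edge set} is an edge set meeting every cycle. We write $\tau_e(\G)$ for the least size of such a set and $\nu_e(\G)$ for the largest number of edge-disjoint cycles, so $\nu_e(\G)\le\tau_e(\G)$. A directed graph is \textit{Eulerian} if it is strongly connected and each vertex has equal in-degree and out-degree. The \textit{Petersen family} consists of the seven graphs obtainable from $K_6$ by $\Delta Y$ and $Y\Delta$ exchanges. Minors and embeddings of $\G$ refer to its underlying undirected graph.

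\section{Preliminaries: Index Coding and Generalized Cycles}
An IC problem $\I$ has $n$ messages, each a vector in $\mathbb F_q^t$. Receiver $j$ knows a set $S(j)$ of messages and demands a set $D(j)$ disjoint from $S(j)$. An \textit{index code} of length $l$ is a map $\mathbb E:\mathbb F_q^{nt}\to\mathbb F_q^l$ such that, for each $j$, the codeword and the messages in $S(j)$ determine those in $D(j)$. Let $\beta_q(t,\I)$ be the least length of an index code. The \textit{broadcast rate} is $\beta_q(\I)=\lim_{t\to\infty}\beta_q(t,\I)/t$. The least length of a linear index code with $t=1$ is denoted by $l^*$. A code for $t=1$ can be applied to each coordinate of longer messages, so
\begin{equation}
\label{middle}
\beta_q(\I)\le\beta_q(1,\I)\le l^*.
\end{equation}

\begin{definition}[Generalized cycle \cite{MaK}]
\label{gc}
Suppose that each message of $\I$ is known to exactly one receiver and demanded by exactly one receiver. The \textit{graph of $\I$} is the directed graph $\G(\mathcal V,\E)$ whose vertices are the receivers and whose edges are the messages. Each message points from the receiver that knows it to the receiver that demands it. The problem is \textit{on a generalized cycle} if $\G$ is Eulerian.
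\end{definition}

\begin{remark}
The supergraph $\G_{gc}$ of \cite{MaK} is this graph with the tail of each edge drawn as a subvertex of its receiver. The two have the same edges and the same cycles, hence the same $\tau_e$ and $\nu_e$. The graph $\G$ itself is called $\G_{eu}$ in \cite{MaK}.
\end{remark}

\section{Generalized Cycles: Decodability and Bounds}
Call an edge set \textit{sink-free} if every vertex entered by one of its edges is also left by one of its edges. Receiver $j$ fails to decode exactly when two message vectors with the same codeword agree on all edges leaving $j$ and differ on an edge entering $j$. So $\mathbb E$ is an index code if and only if
\begin{equation}
\label{criterion}
\mathbb E(\boldsymbol x)=\mathbb E(\boldsymbol x')\ \Longrightarrow\ \{e: x_e\ne x'_e\}\text{ is sink-free}.
\end{equation}
This yields the main theorem of \cite{MaK}.

\begin{theorem}
\label{bounds}
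Let $\I$ be a problem on a generalized cycle, with $n$ messages and graph $\G$. For every field size $q$,
\begin{equation}
\label{chain}
n-\tau_e(\G)\le\beta_q(\I)\le\beta_q(1,\I)\le l^*\le n-\nu_e(\G).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $F$ be a smallest feedback edge set. A nonempty sink-free set contains a cycle, since a walk in it can always be continued, and so it meets $F$. By (\ref{criterion}), every index code is injective on the $q^{t(n-|F|)}$ message vectors that vanish on $F$. Its length is therefore at least $t(n-\tau_e(\G))$.

Let $W\subseteq\mathbb F_q^n$ be the span of $\nu_e(\G)$ edge-disjoint cycles. The support of any vector in $W$ is a union of cycles, hence sink-free. By (\ref{criterion}), the quotient map $\mathbb F_q^n\to\mathbb F_q^n/W$ is a linear index code. Its length is $n-\nu_e(\G)$. The middle inequalities are (\ref{middle}).
\end{IEEEproof}

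\begin{remark}
The proof does not use that $\G$ is Eulerian. The quotient map is realized by sending the differences of consecutive messages along each chosen cycle, omitting one difference per cycle, and sending any other message uncoded. This is the cyclic code of \cite[Thm.~2]{MaK}.
\end{remark}

\section{Flat Embeddings, Uncrossing, and Tightness of the Bounds}
\label{sectight}
We first represent the cycles of a flatly embedded graph by curves on a surface. We then use these curves to divide a multiple packing into equal parts. Equality of $\nu_e$ and $\tau_e$ follows by duality.

\subsection{Flat Embeddings and Tracks}
An embedding of an undirected graph in the sphere $\mathbb S^3$ is \textit{flat} if every undirected cycle bounds a disc whose interior misses the graph. Embeddings and discs are piecewise linear.

\begin{proposition}[{\cite{RST}; see also \cite[(1.2)]{RSTa}}]
\label{flat}
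A finite graph, possibly with parallel edges, has a flat embedding if and only if it has no minor in the Petersen family.
\end{proposition}

Fix a flat embedding of $\G$ and a disc for each cycle. Let $N$ be a regular neighbourhood of $\G$, made of a ball at each vertex and a tube along each edge. Take it so thin that it meets each chosen disc in a collar of the boundary of that disc. Let $M$ be the closure of $\mathbb S^3\setminus N$. The common boundary $\Sigma$ of $M$ and $N$ is a closed surface, which we smooth and orient. For each edge $e$, let the \textit{meridian} $\mu_e\subset\Sigma$ be a circle around the middle of its tube. The meridians cut $\Sigma$ into \textit{pieces}, one for each vertex.

\begin{definition}
A \textit{track} is an oriented closed curve on $\Sigma$, possibly crossing itself, with the following properties.
\begin{itemize}
\item It meets at least one meridian, and whenever it meets $\mu_e$, it crosses it in the direction of $e$.
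\item It is null-homotopic in $M$.
\end{itemize}
The meridians that it crosses, read in order, give a nonempty closed walk of $\G$, called its \textit{trace}.
\end{definition}

Every cycle is the trace of a track. Indeed, removing the collar from its disc leaves a disc in $M$ whose boundary runs once along each tube of the cycle.

A finite family of curves on $\Sigma$ is \textit{generic} if the curves are smoothly immersed and all their intersections and self-intersections are transverse double points away from the meridians. These points are called \textit{crossings}. A small perturbation makes any family of tracks generic without changing the traces.

\begin{lemma}
\label{partner}
Let $\gamma$ and $\delta$ be two tracks of a generic family that cross at $p$. Then they cross at a point $p'\ne p$ with the following property. Write $\gamma=\gamma_1\gamma_2$ and $\delta=\delta_1\delta_2$, where $\gamma_1$ and $\delta_1$ run from $p$ to $p'$. Then the four paths $\gamma_1,\gamma_2^{-1},\delta_1,\delta_2^{-1}$ are homotopic in $M$ with endpoints fixed.
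\end{lemma}
\begin{IEEEproof}
Extend $\gamma$ and $\delta$ to smooth maps $f,g$ from a closed disc $B$ to $M$. We may assume that they run straight inwards near $\partial B$ and send the interior of $B$ to the interior of $M$. They are then transverse near $\Sigma$, and a perturbation away from $\Sigma$ makes them transverse everywhere. Hence
\[
\{(a,b)\in B\times B: f(a)=g(b)\}
\]
is a compact $1$-manifold with one boundary point for each crossing of $\gamma$ with $\delta$. Its component starting at $p$ is an arc, which ends at another crossing $p'$. This arc gives a path $\eta$ from $p$ to $p'$ in $M$ that is both the $f$-image and the $g$-image of a path in $B$. As $B$ is simply connected, all four paths are homotopic to $\eta$.
\end{IEEEproof}

\subsection{Using Tracks to Divide a Packing}
Call a weight vector $y\in\mathbb R^{\E}$ \textit{feasible} if $y\cdot C\ge1$ for every cycle $C$. Negative entries are allowed. A cycle is \textit{tight} if $y\cdot C=1$.

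\begin{proposition}
\label{divide}
Let $\G$ have a flat embedding, let $y$ be feasible, let $w\in\mathbb Z^{\E}$, and let $r$ be a positive integer. If $rw$ is a sum of tight cycles, then so is $w$.
\end{proposition}
\begin{IEEEproof}
Suppose that $rw$ is a sum of $k$ tight cycles. Then there is a generic family of $k$ tracks whose traces sum to $rw$. Choose such a family with the fewest crossings, self-crossings included. Its $k$ traces are nonempty sums of cycles, and their total weight is $y\cdot rw=k$. As $y$ is feasible, each trace is a single tight cycle.

\textit{Uncrossing.} We claim that distinct tracks of the family are disjoint. Suppose that $\gamma$ and $\delta$ cross, and apply Lemma~\ref{partner}. If both of the curves
\[
\gamma_1\delta_2,\qquad \delta_1\gamma_2
\]
meet a meridian, replace $\gamma,\delta$ by them. Otherwise we may assume by symmetry that $\gamma_1$ and $\delta_2$ meet no meridian. Then $\gamma_2$ and $\delta_1$ each meet one, and we replace $\gamma,\delta$ by
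\[
\delta_2^{-1}\gamma_2,\qquad \delta_1\gamma_1^{-1}.
\]
In both cases the new curves are null-homotopic in $M$ by the lemma, and every passage through a meridian is kept with its direction. So we again have $k$ tracks whose traces sum to $rw$. At $p$ and $p'$ the new curves turn between a branch of $\gamma$ and a branch of $\delta$. Rounding these corners removes two crossings and creates none. This contradicts minimality and proves the claim.

\textit{Colouring.} Let $\Gamma$ be the sum of the tracks, viewed as a $1$-cycle with coefficients in $\mathbb Z_r=\mathbb Z/r\mathbb Z$. Its homology class in $M$ is zero, since the tracks are null-homotopic there. Its class in $N$ is zero, since $N$ deformation retracts onto $\G$, where $\Gamma$ becomes $rw$. As $H_2(\mathbb S^3;\mathbb Z_r)=0$, the Mayer--Vietoris map
\[
H_1(\Sigma;\mathbb Z_r)\to H_1(M;\mathbb Z_r)\oplus H_1(N;\mathbb Z_r)
\]
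is injective. Thus $\Gamma$ bounds a $2$-chain on $\Sigma$. The coefficients of this chain label the regions between the tracks by elements of $\mathbb Z_r$, so that the label rises by $1$ whenever we step across a track from its right to its left.

Follow one track and watch the label on its left. This label changes only at self-crossings, and the two passages through a self-crossing change it by $+1$ and $-1$, in some order. Since the trace is a cycle, the track visits each piece at most once, so both passages occur in the same visit. Hence the left label is the same at all meridians that the track crosses. Call it the \textit{colour} of the track.

The tracks cross $\mu_e$ exactly $rw_e$ times, always in the same direction. Going around $\mu_e$, we therefore meet tracks whose colours are consecutive modulo $r$. Each colour occurs exactly $w_e$ times. So the traces of the tracks of colour $0$ sum to $w$.
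\end{IEEEproof}

\subsection{Tightness of the Bounds of Theorem~\ref{bounds}}
We can now prove Seymour's min-max theorem \cite{Sey}. Proposition~\ref{divide} supplies both the packing and the feedback set.

\begin{theorem}
\label{minmax}
If an Eulerian directed graph $\G$ has a flat embedding, then $\nu_e(\G)=\tau_e(\G)$.
\end{theorem}
\begin{IEEEproof}
Since $\G$ is Eulerian, $\one$ is a sum of cycles. So the linear program
\[
\max\Big\{\sum_C\lambda_C:\ \lambda\ge0,\ \sum_C\lambda_C\,C=\one\Big\}
\]
has a rational optimal solution. Its dual minimizes $y\cdot\one$ over feasible $y$. By complementary slackness, there is a feasible $y$ for which some positive integer multiple of $\one$ is a sum of tight cycles. Choose such a $y$ with as many tight cycles as possible. By Proposition~\ref{divide}, $\one$ itself is a sum of tight cycles. These are edge-disjoint and there are $y\cdot\one$ of them, so
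\begin{equation}
\label{packing}
y\cdot\one\le\nu_e(\G).
\end{equation}

Every cycle $C$ lies in the linear span of the tight cycles. Otherwise some vector $h$ is orthogonal to all tight cycles and has $h\cdot C<0$. Moving $y$ in the direction $h$ as far as feasibility allows would then gain a tight cycle and lose none. Hence $rC=\sum_T a_TT$ for some integers $r\ge1$ and $a_T$, where $T$ ranges over the tight cycles. Put $K=\max_T|a_T|$ and $w=C+K\sum_TT$. Then $rw$ is a sum of tight cycles, and by Proposition~\ref{divide} so is $w$. Thus $y\cdot w$ is an integer, and therefore so is $y\cdot C$. It follows that every closed walk has integer weight.

Fix a vertex $o$, and let $d(v)$ be the least weight of a walk from $o$ to $v$. This exists because $\G$ is strongly connected and its cycles have positive weight. For an edge $e$ from $u$ to $v$, put
\[
z_e=d(u)+y_e-d(v)\ge0.
\]
This is the difference of the weights of two walks from $o$ to $v$. Appending the same walk from $v$ to $o$ to both shows that $z_e$ is an integer. The values of $d$ cancel around any cycle, so $z\cdot C=y\cdot C\ge1$ for all $C$, and $z\cdot\one=y\cdot\one$. The support of $z$ is therefore a feedback edge set of size at most $y\cdot\one$. With (\ref{packing}), this gives $\tau_e(\G)\le\nu_e(\G)$.
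\end{IEEEproof}

Borobia, Nutov and Penn showed that equality can fail for general Eulerian directed graphs (see \cite{Sey}). For completeness we verify an example, for which we claim no novelty.

\begin{example}
\label{gap}
Take seven vertices $c,a_1,a_2,a_3,b_1,b_2,b_3$ and the fifteen edges
\[
c\to a_i,\quad b_i\to c,\quad b_i\to a_i,\quad a_i\to b_j\ \ (i\ne j).
\]
This is an Eulerian orientation of $K_{3,3,1}$. It has no cycle of length two, so five edge-disjoint cycles would all be triangles. But every triangle uses one of the three edges leaving $c$. Hence $\nu_e\le4$.

Now consider the six cycles $(c,a_i,b_j)$ with $i\ne j$ and the three cycles $(a_i,b_j,a_j,b_i)$ with $i<j$. Each edge lies in exactly two of these nine cycles, so four edges cannot meet them all. Hence $\tau_e\ge5$.
\end{example}

We arrive at \cite[Thm.~3]{MaK}.

\begin{theorem}
\label{tight}
Let $\I$ be a problem on a generalized cycle with $n$ messages, whose graph $\G$ has no minor in the Petersen family. Then, for every field size $q$,
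\[
n-\tau_e(\G)=\beta_q(\I)=\beta_q(1,\I)=l^*=n-\nu_e(\G).
\]
There is also a problem on a generalized cycle for which the two ends of (\ref{chain}) differ.
\end{theorem}
\begin{IEEEproof}
By Proposition~\ref{flat}, $\G$ has a flat embedding. By Theorem~\ref{minmax}, the two ends of (\ref{chain}) are equal. For the last statement, read the graph of Example~\ref{gap} as an IC problem through Definition~\ref{gc}.
\end{IEEEproof}

\section{Generalized Cycles with Additional Demands}
The quotient code also handles the demand-decomposable problems of \cite[Thm.~5]{MaK}.

\begin{theorem}
\label{extension}
Let $\I$ be a problem on a generalized cycle with graph $\G$, and let $\mathfrak C$ be a set of $\nu_e(\G)$ edge-disjoint cycles of $\G$. Form $\I'$ by adding demands, each made by a receiver on some cycle of $\mathfrak C$ for a message on that same cycle. Then (\ref{chain}) holds for $\I'$, with the same $\G$. It holds with equality throughout if $\G$ has no minor in the Petersen family.
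\end{theorem}
\begin{IEEEproof}
Every code for $\I'$ is a code for $\I$, which gives the lower bound. For the upper bound, take the quotient by the span of $\mathfrak C$. Two message vectors with the same codeword differ by a constant on each cycle of $\mathfrak C$. A receiver on such a cycle knows one of its messages, and so can decode them all. The last statement follows from Theorem~\ref{tight}.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{BiK} Y. Birk and T. Kol, ``Coding on demand by an informed source (ISCOD) for efficient broadcast of different supplemental data to caching clients,'' \textit{IEEE Trans. Inf. Theory}, vol. 52, no. 6, pp. 2825--2830, 2006.
\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \textit{IEEE Trans. Inf. Theory}, vol. 57, no. 3, pp. 1479--1494, 2011.
\bibitem{OnH} L. Ong, C. K. Ho, and F. Lim, ``The single-uniprior index-coding problem: The single-sender case and the multi-sender extension,'' \textit{IEEE Trans. Inf. Theory}, vol. 62, no. 6, pp. 3165--3182, 2016.
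\bibitem{BKL} A. Blasiak, R. Kleinberg, and E. Lubetzky, ``Broadcasting with side information: Bounding and approximating the broadcast rate,'' \textit{IEEE Trans. Inf. Theory}, vol. 59, no. 9, 2013.
\bibitem{DSC} S. H. Dau, V. Skachek, and Y. M. Chee, ``Optimal index codes with near-extreme rates,'' \textit{IEEE Trans. Inf. Theory}, vol. 60, no. 3, pp. 1515--1527, 2014.
\bibitem{YuN} H. Yu and M. J. Neely, ``Duality codes and the integrality gap bound for index coding,'' arXiv:1307.2295, 2013.
\bibitem{MaK} V. K. Mareedu and P. Krishnan, ``Uniprior index coding,'' arXiv:1701.06273, 2017.
\bibitem{Sey} P. D. Seymour, ``Packing circuits in Eulerian digraphs,'' \textit{Combinatorica}, vol. 16, no. 2, pp. 223--231, 1996.
\bibitem{LuY} C. L. Lucchesi and D. H. Younger, ``A minimax theorem for directed graphs,'' \textit{J. London Math. Soc.}, vol. 17, pp. 369--374, 1978.
\bibitem{RST} N. Robertson, P. D. Seymour, and R. Thomas, ``Sachs' linkless embedding conjecture,'' \textit{J. Combin. Theory Ser. B}, vol. 64, pp. 185--227, 1995.
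\bibitem{AHLSW} N. Alon, A. Hassidim, E. Lubetzky, U. Stav, and A. Weinstein, ``Broadcasting with side information,'' in \textit{Proc. 49th IEEE FOCS}, 2008, pp. 823--832.
\bibitem{Lov} L. Lov\'asz, ``On two minimax theorems in graph,'' \textit{J. Combin. Theory Ser. B}, vol. 21, pp. 96--103, 1976.
\bibitem{Thu} W. P. Thurston, ``A norm for the homology of 3-manifolds,'' \textit{Mem. Amer. Math. Soc.}, vol. 59, no. 339, pp. 99--130, 1986.
\bibitem{EdG} J. Edmonds and R. Giles, ``A min-max relation for submodular functions on graphs,'' \textit{Ann. Discrete Math.}, vol. 1, pp. 185--204, 1977.
\bibitem{RSTa} N. Robertson, P. D. Seymour, and R. Thomas, ``Linkless embeddings of graphs in 3-space,'' \textit{Bull. Amer. Math. Soc.}, vol. 28, pp. 84--89, 1993.
\end{thebibliography}

\end{document}
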